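# SHARP BOUNDS FOR FITZHUGH–NAGUMO OPTIMAL CONTROL WITH WEAK RECOVERY DECAY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box-constrained control of the FitzHugh–Nagumo system on an interval or a polygon, with bounded data, recovery decay rate $b\in[0,1]$ and horizon $T\ge1$. Put $\Theta=\min\{T,1/b\}$. We prove that the excitation is bounded independently of $b$ and $T$, whereas the largest attainable recovery variable has exact order $\log\Theta$ in $L^\infty$ and $\sqrt{\log\Theta}$ in $L^2$ as $\Theta\to\infty$. For a time-independent source we identify the leading constant in the interior; it depends only on the dimension and the width of the control box. If diffusion dominates the negative slope of the cubic and the initial excitation is regular, the adjoint can also grow like $\log\Theta$, but the objective is strongly convex above a regularization threshold independent of $b$ and $T$. In that setting we obtain an a posteriori control estimate whose weights on the two state residuals have optimal order.

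**Keywords.** FitzHugh–Nagumo system, optimal control, invariant rectangle, maximal regularity, a posteriori estimate.

**2020 Mathematics Subject Classification.** Primary 35K57; Secondary 35B45, 49K20, 65M15

## 1. Introduction

In the FitzHugh–Nagumo model a diffusing excitation is coupled to a recovery variable that does not diffuse. The recovery variable stores the history of the excitation and forgets it at a prescribed rate. The usual a priori bounds rely on this forgetting and deteriorate when it is weak.

We work with the system

$$
\begin{cases}
y_t-D\Delta y+f(y)+z=F+u&\text{in }Q=\Omega\times(0,T),\\
z_t+bz-\varepsilon y=0&\text{in }Q,\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0,\quad z(0)=z_0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$ is a bounded interval ($d=1$) or a bounded Lipschitz polygon ($d=2$), $D,\varepsilon>0$, and

$$f(s)=s(s-a)(s-1),\qquad 0<a<1,\qquad f'\ge-\kappa,\quad \kappa=\tfrac13(1-a+a^2).$$

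For $\alpha>0$ and constants $u_a<u_b$, the control problem is to minimize

$$
j(u)=\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac12\|z-z_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(Q)}^2\tag{1.2}
$$

over $\mathcal U_{\rm ad}=\{u\in L^2(Q):u_a\le u\le u_b\}$. Our aim is to find the true dependence of the bounds for this problem on $b$ and $T$. It is expressed by the single quantity

$$\Theta=\min\{T,1/b\},\qquad\text{with }\Theta=T\text{ if }b=0 .$$

Optimality conditions for FitzHugh–Nagumo control were developed by Casas, Ryll and Tröltzsch [5, 6]. A posteriori control estimates based on second-order information appear in [11], and criteria for global optimality in semilinear problems in [1]. Residual estimates for the monodomain equations are given in [16]. Time-uniform state bounds are usually obtained from the contracting rectangles of Rauch and Smoller [17], or from energy estimates for partly dissipative systems [13, 18]. Both methods use $b>0$. Autonomous systems without recovery decay are studied by Ambrosio [2].

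We start from the work of Phuong [15], who proves residual reliability estimates for (1.1)–(1.2). The invariant rectangle $|y|\le M$, $|z|\le Z_*$ used there has $M\asymp b^{-1/2}$ and $Z_*\asymp b^{-3/2}$ as $b\to0$. It enters the adjoint bound and the convexity condition on which the control estimate depends. The resulting threshold for $\alpha$ is of order $b^{-2}$ for fixed $T$, and it grows exponentially with $T$. Estimates that are robust in the parameters are left open in [15].

Without diffusion, the case $b=0$ is a forced van der Pol equation, whose solutions remain bounded; this goes back to Cartwright and Littlewood [4]. One might therefore expect uniform bounds for (1.1). This expectation is correct for $y$ and false for $z$. At high spatial frequency the first equation gives $y\approx(-D\Delta)^{-1}(F+u-z)$, so that

$$z_t+bz+\varepsilon(-D\Delta)^{-1}(z-F-u)\approx0 .$$

Fine patterns in $z$ thus survive longer than coarse ones. A control can deposit patterns of successively coarser scales, and about $\log\Theta$ of them are present at the final time. This is a large-time form of the failure of maximal regularity in the supremum norm, known from Baillon's theorem [3, 10]. The logarithmic loss for abstract linear equations is classical; the work here is to show that it persists in (1.1), and that the cubic adds nothing to it. Diffusion-driven blow-up in other reaction–diffusion–ODE systems was found in [12].

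For bounded data, $0\le b\le1$ and $T\ge1$, we obtain the following results.

- The excitation is bounded independently of $b$ and $T$. The recovery variable is $O(1+\log\Theta)$ in $L^\infty$ and $O(\sqrt{1+\log\Theta})$ in $L^2$ (Theorem 3.1).
- Both rates are attained, for all data and every control box. If $F$ is independent of time, the largest value of $|z(T)|$ on an interior ball is $\frac12\gamma_d(u_b-u_a)\log\Theta+O(1)$, where $\gamma_d$ is an explicit constant depending only on $d$ (Theorem 4.2). For $b=0$, a single admissible control makes $z$ unbounded.
- Suppose that $D\lambda_\Omega>\kappa$, where $\lambda_\Omega$ is the first Dirichlet eigenvalue of $-\Delta$, and that $y_0$ is regular. Then the best uniform bound for the adjoint has order $\log\Theta$. Nevertheless, $j$ is strongly convex for $\alpha>\alpha_0$, with $\alpha_0$ independent of $b$ and $T$ (Theorem 5.2 and Proposition 5.3).
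- Under the same assumptions and for $\alpha>\alpha_0$, the control error is bounded by the residuals of [15], with weights $\Theta^{1/2}$ and $\Theta$ on the two state residuals. Neither weight can be lowered in the class of conforming reconstructions (Theorem 6.1 and Proposition 6.2).

The constants depend on $\Omega$, $D$, $\varepsilon$, $a$ and the data bound. Apart from $\gamma_d$ we do not track them, so Theorem 6.1 identifies the correct weights but does not give a numerical certificate.

Section 2 treats a linear reference system. Sections 3 and 4 prove the upper and lower state bounds. Section 5 concerns the adjoint and convexity, Section 6 the control estimate, and Section 7 concludes.

## 2. The state system and its linear part

Let $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $V=H_0^1(\Omega)$. We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$ and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$ or $Q$. Let $L=-D\Delta$ with Dirichlet conditions and $A=L+I$. We use the norms $\|v\|_V=\|A^{1/2}v\|$ and $\|v\|_{V^*}=\|A^{-1/2}v\|$.

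Fix $R\ge1$ and assume throughout that

$$
0\le b\le1,\qquad T\ge1,\qquad |u_a|,\ |u_b|,\ \|F\|_\infty,\ \|y_0\|_\infty,\ \|z_0\|_\infty,\ \|y_d\|_\infty,\ \|z_d\|_\infty\le R .\tag{2.1}
$$

Unless stated otherwise, $C,c>0$ depend only on $\Omega,D,\varepsilon,a,R$. In particular, they never depend on $b$, $T$ or $u$. Splitting the integral at $s=\Theta$ gives

$$
\Big|\int_1^Te^{-bs}\,\frac{ds}s-\log\Theta\Big|\le1 .\tag{2.2}
$$

For $b>0$ and $u\in\mathcal U_{\rm ad}$, system (1.1) has a unique weak solution with

$$y\in L^2(0,T;V)\cap H^1(0,T;V^*)\cap L^\infty(Q),\qquad z\in H^1(0,T;H)\cap L^\infty(Q)$$

by [15, Theorem 2.1]. The truncation proof given there also covers $b=0$, with the level $Z_*=\|z_0\|_\infty+\varepsilon MT$. We use this boundedness only qualitatively.

Two standard facts are needed. First, $e^{-tL}$ is contractive on $L^\infty(\Omega)$, maps $H$ into $L^\infty(\Omega)$ with norm at most $Ct^{-d/4}$, and satisfies

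$$
\|(L+\mu)^{-1}\|_{X\to X}\le\frac C{|\mu|}\quad\Big(|\arg\mu|\le\frac{2\pi}3\Big),\qquad \|Ae^{-tA}\|_{X\to X}\le\frac Ct,\tag{2.3}
$$

for $X=H$ and $X=L^\infty(\Omega)$. This follows from the Gaussian bounds for complex time [7, Section 3.4], [14].

Second, the domain of $A$ embeds in $H^{3/2}(\Omega)$ [8, Section 2.4]. Interpolation with $V$ embeds the domain of $A^{3/4}$ in $H^{5/4}(\Omega)$. Since $d\le2$,

$$
\|v\|_{W^{1,8/3}(\Omega)}+\|v\|_{C^{1/4}(\overline\Omega)}\le C\|A^{3/4}v\| .\tag{2.4}
$$

Multiplication by an element of $W^{1,8/3}(\Omega)$ is bounded on $V$, because $V\subset L^8(\Omega)$. By duality it is also bounded on $V^*$.

### 2.1. The reference system

Consider

$$
v_t+(A+b)v+w=G,\qquad w_t+bw-\varepsilon v=r .\tag{2.5}
$$

Let $K_1,K_2,K_3$ be the operator functions with Laplace transforms

$$
\widehat K_1(\sigma)=\Big(A+\sigma+\frac\varepsilon\sigma\Big)^{-1},\qquad \widehat K_2=\frac\varepsilon\sigma\widehat K_1,\qquad \widehat K_3=\frac1\sigma(I-\widehat K_2).
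$$

They do not depend on $b$. Put $\mathcal K_i\phi(t)=\int_0^te^{-bs}K_i(s)\phi(t-s)\,ds$. Expansion in eigenfunctions of $A$ shows that the solution of (2.5) is

$$
v=v^0+\mathcal K_1G-\varepsilon^{-1}\mathcal K_2r,\qquad w=w^0+\mathcal K_2G+\mathcal K_3r,\tag{2.6}
$$

where

$$v^0=e^{-bt}\big(K_1v(0)-\varepsilon^{-1}K_2w(0)\big),\qquad w^0=e^{-bt}\big(K_2v(0)+K_3w(0)\big).$$

Operator integrals are understood in $H$, also when they are estimated in $L^\infty$.

**Lemma 2.1.** *As operators on $H$ and on $L^\infty(\Omega)$,*

$$
\begin{aligned}
&\|K_1(t)\|\le C(1+t)^{-2},&&\|K_2(t)\|\le C(1+t)^{-1},&&\|K_3(t)\|\le C,\\
&\|AK_1(t)\|\le Ct^{-1},&&\|AK_2(t)\|\le C,&&\|A^{-1}K_2(t)\|\le C(1+t)^{-2}.
\end{aligned}\tag{2.7}
$$

*On the eigenspace of $A$ with eigenvalue $\lambda$, the operator $K_2(t)$ is a scalar $k(t,\lambda)$ satisfying*

$$
|k(t,\lambda)|\le C\lambda^{-1}e^{-ct/\lambda}.\tag{2.8}
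$$

*Proof.* Let $\Sigma=\{\sigma\ne0:|\arg\sigma|\le\frac\pi2+\delta\}$, where $\delta=\arcsin\big(1/(8+8\sqrt\varepsilon)\big)$. For $\sigma\in\Sigma$ put $m=\sigma+\varepsilon/\sigma$ and $\rho=|\sigma|+\varepsilon/|\sigma|$. Then

$$\operatorname{Re}m\ge-\rho\sin\delta,\qquad \rho^2-4\varepsilon\le|m|^2\le\rho^2 .$$

If $\rho\le4+4\sqrt\varepsilon$, then $\operatorname{Re}(1+m)\ge\frac12$. Otherwise $|1+m|\ge\rho/2$ and $\operatorname{Re}(1+m)\ge-|1+m|/4$. In both cases $|1+m|\ge c\rho$ and $|\arg(1+m)|\le2\pi/3$. Hence (2.3) gives

$$
\|\widehat K_1(\sigma)\|\le\frac{C|\sigma|}{1+|\sigma|^2},\qquad \|A\widehat K_1(\sigma)\|=\|I-m\widehat K_1(\sigma)\|\le C .\tag{2.9}
$$

Invert the Laplace transform along the boundary of $\Sigma\cap\{|\sigma|\ge1/t\}$. A bound $C|\sigma|^\theta$ on $\Sigma$ then becomes a bound $Ct^{-1-\theta}$, and a constant term contributes nothing. With (2.9) this proves the first five estimates. For the sixth, use in addition

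$$A^{-1}\widehat K_2=A^{-1}-\widehat K_1-\sigma A^{-1}\widehat K_1 ,$$

in which the last two terms are $O(|\sigma|)$.

The scalar $k$ solves $k''+\lambda k'+\varepsilon k=0$ with $k(0)=0$ and $k'(0)=\varepsilon$. For $\lambda\ge3\sqrt\varepsilon$, the characteristic roots are real, at most $-\varepsilon/\lambda$, and at least $\lambda/2$ apart. This gives (2.8). The remaining values $\lambda\ge1$ lie in a compact set, on which the decay is uniformly exponential. □

Interpolation in (2.7), and (2.8), give the following bounds on $H$ for $0\le\theta<1$:

$$
\|A^\theta K_1(t)\|\le Ct^{-\theta}(1+t)^{2\theta-2},\qquad \|A^{-\theta}K_2(t)\|\le C(1+t)^{-1-\theta}.\tag{2.10}
$$

The first is integrable on $(0,\infty)$, and so is the second if $\theta>0$. We also record that, for $\Lambda\ge2$,

$$
\int_0^\infty\min\{(1+t)^{-2},(\Lambda t)^{-1}\}\,dt\le C\Lambda^{-1}\log\Lambda .\tag{2.11}
$$

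## 3. Uniform state bounds

The state system is (2.5) with $r=0$ and

$$
G=F+u+n(y),\qquad n(y)=(1+b)y-f(y).\tag{3.1}
$$

**Theorem 3.1.** *Under (2.1), every admissible control satisfies*

$$
\|y\|_\infty\le C,\qquad \|z\|_\infty\le C(1+\log\Theta),\qquad \sup_{0\le t\le T}\|z(t)\|\le C(1+\log\Theta)^{1/2}.\tag{3.2}
$$

*Proof.* Let $y^0,z^0$ be the contributions of the initial data in (2.6). They are bounded by $C$, by (2.7). Put $v=y-y^0=\mathcal K_1G$ and $w=z-z^0=\mathcal K_2G$. Then $(v,w)$ solves (2.5) with zero initial data and $r=0$, and

$$
|G+v^3|\le C(1+v^2).\tag{3.3}
$$

The number $N=\max\{2,\|v\|_\infty\}$ is finite, and $\|G\|_\infty\le CN^3$. We shall prove that $\|v\|_\infty\le CN^{7/8}$. Set

$$\Lambda=N^{13/4},\qquad S=e^{-A/\Lambda}.$$

*Step 1: high frequencies.* Since $I-S=\int_0^{1/\Lambda}Ae^{-sA}\,ds$, estimates (2.3) and (2.7) bound both $(I-S)K_1(t)$ and $(I-S)e^{-tA}$ on $L^\infty$ by

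$$C\min\{(1+t)^{-2},(\Lambda t)^{-1}\}.$$

Write $J\phi(t)=\int_0^te^{-s(A+b)}\phi(t-s)\,ds$. By (2.11),

$$
\|(I-S)v\|_\infty+\|(I-S)JG\|_\infty\le CN^3\Lambda^{-1}\log\Lambda\le C .\tag{3.4}
$$

The first equation of (2.5) reads $v=JG-Jw$. Consequently,

$$
\eta:=J(I-S)w=(I-S)(JG-v)\qquad\text{satisfies}\qquad\|\eta\|_\infty\le C .\tag{3.5}
$$

*Step 2: a smoothed energy.* Put $E=\frac12(v,Sv)+\frac1{2\varepsilon}(w,Sw)$. The coupling terms cancel, and

$$E'+(Av,Sv)+2bE=(G,Sv).$$

By (3.3) and (3.4), we have pointwise $G\,Sv\le Gv+C|G|\le-\frac12v^4+C$. Thus

$$
E'+(Av,Sv)+\tfrac12\|v\|_{L^4}^4\le C .\tag{3.6}
$$

To obtain dissipation of $w$ we add a cross term, as in the perturbed-energy method for damped waves [9]. Let $B=SA^{-1}$, so that $0\le B\le S\le I$, and define

$$\beta=\big(1+(w,Bw)\big)^{1/2},\qquad \Gamma=\frac{(v,Bw)}\beta .$$

The equations give

$$
\begin{aligned}
(v,Bw)'&=-(w,Bw)-(v,Sw)+(G,Bw)+\varepsilon(v,Bv)-2b(v,Bw),\\
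\beta\beta'&=\varepsilon(v,Bw)-b(w,Bw).
\end{aligned}
$$

By the Cauchy–Schwarz inequality, (3.3) and the embedding $L^{4/3}\subset V^*$,

$$
|(v,Sw)|\le(Av,Sv)^{1/2}\beta,\qquad |(G,Bw)|\le C(1+\|v\|_{L^4}^3)\beta,\qquad |\Gamma|\le(v,Sv)^{1/2}\le\|v\| .
$$

In particular $|\beta'|/\beta\le\varepsilon\|v\|+1$. It follows that

$$
\Gamma'+\beta\le(Av,Sv)^{1/2}+C\big(1+\|v\|_{L^4}^3+\|v\|^2\big)\le(Av,Sv)+\tfrac14\|v\|_{L^4}^4+C .
$$

Adding (3.6), we find

$$
(E+\Gamma)'+\beta+\tfrac14\|v\|_{L^4}^4\le C_1,\qquad |\Gamma|\le\tfrac12E+1 .\tag{3.7}
$$

Next, (2.7) gives $\|A^{-1}w\|\le CN^3$. Splitting the spectrum of $A$ at $N^{7/2}=\Lambda N^{1/4}$ yields

$$
\begin{aligned}
(w,Sw)&\le N^{7/2}(w,Bw)+\|A^{-1}w\|^2\sup_{\lambda\ge N^{7/2}}\lambda^2e^{-\lambda/\Lambda}\\
&\le N^{7/2}\beta^2+CN^6\Lambda^2e^{-N^{1/4}/2}\le N^{7/2}\beta^2+C .
\end{aligned}
$$

Hence $E+\Gamma\le C_2N^{7/2}$ at every time at which $\beta+\frac14\|v\|_{L^4}^4\le C_1$. By (3.7), the derivative of $E+\Gamma$ is negative almost everywhere on the set where $E+\Gamma>C_2N^{7/2}$. This function is absolutely continuous and vanishes initially, so it never exceeds $C_2N^{7/2}$. Therefore

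$$
\|Sw(t)\|\le(w,Sw)^{1/2}\le CN^{7/4}\qquad(0\le t\le T).\tag{3.8}
$$

*Step 3: the maximum principle.* Let $\nu=N^{7/4}$ and

$$\eta_1(t)=\int_0^te^{-s(A+b+\nu)}Sw(t-s)\,ds .$$

Since $d\le2$, we have $\|e^{-sA}\|_{H\to L^\infty}\le Cs^{-1/2}$. With (3.8) this gives

$$\|\eta_1\|_\infty\le C\nu^{-1/2}N^{7/4}=CN^{7/8}.$$

The function $\phi=v+\eta+\eta_1$ has zero initial and boundary values, and

$$
\phi_t+(A+b)\phi=G-\nu\eta_1,\qquad |\phi-v|\le CN^{7/8},\qquad |\nu\eta_1|\le CN^{21/8}.
$$

If $C_3$ is large enough, (3.3) shows that $G-\nu\eta_1\le0$ on the set $\{\phi>C_3N^{7/8}\}$. Testing with $(\phi-C_3N^{7/8})_+$ gives $\phi\le C_3N^{7/8}$. The lower bound is proved in the same way. Thus $\|v\|_\infty\le CN^{7/8}$, and hence $N\le C$.

*Step 4: the recovery variable.* We now have $\|G\|_\infty\le C$. The supremum bound for $w=\mathcal K_2G$ follows from (2.7) and (2.2).

For the $L^2$ bound, let $G_i$ be the coefficients of $G$ in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$. By (2.8), $\int_0^\infty|k(s,\lambda)|\,ds\le C$ and $|k(s,\lambda)|\le C(1+s)^{-1}$. The Cauchy–Schwarz inequality gives

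$$
\|w(t)\|^2\le C\sum_i\int_0^te^{-2bs}|k(s,\lambda_i)|\,|G_i(t-s)|^2\,ds\le C\int_0^t\frac{e^{-bs}}{1+s}\,\|G(t-s)\|^2\,ds .
$$

Apply (2.2) once more. □

**Corollary 3.2.** *For $0<t\le T$,*

$$\|A^{3/4}y(t)\|\le C(1+t^{-3/4}),\qquad \|A^{-1/4}z(t)\|\le C .$$

*If in addition $\|Ay_0\|\le R$, then $\|A^{3/4}y(t)\|\le C$.*

*Proof.* Insert $\|G\|_\infty\le C$ into (2.6), and use (2.7) and (2.10). □

**Remark 3.3.** No relation between $D$ and $\kappa$ was assumed. For the equation without diffusion, the computation leading to (3.7) applies with $A=S=B=1$ and bounds both variables uniformly. The growth found in the next section is therefore caused by diffusion.

## 4. Logarithmic growth of the recovery variable

Define $\Psi$ on $\mathbb R^d$ through its Fourier transform $\widehat\Psi(\xi)=\int e^{-ix\cdot\xi}\Psi(x)\,dx$, and set

$$
\widehat\Psi(\xi)=|\xi|^{-2}e^{-1/|\xi|^2},\qquad \gamma_d=\int_{\mathbb R^d}|\Psi|\,dx .\tag{4.1}
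$$

All derivatives of $\widehat\Psi$ are square integrable, so $|\Psi|$ has finite moments of every order. Moreover, $\Psi$ is real, $\int\Psi=0$, and $\gamma_d\ge\max\widehat\Psi=e^{-1}$. Put

$$\Psi_s(x)=\rho_s^d\,\Psi(\rho_sx),\qquad \rho_s=\sqrt{\varepsilon s/D}.$$

Fix an open ball $\omega$ with centre $x_0$ and $\overline\omega\subset\Omega$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\omega$. In this section the constants may also depend on $\omega$. For $\phi\in L^\infty(Q)$, define the continuous function

$$
\mathcal M\phi=\int_1^Te^{-bs}\,\Psi_s*\big(\chi\,\phi(T-s)\big)\,\frac{ds}s .\tag{4.2}
$$

### 4.1. A representation with bounded remainder

**Lemma 4.1.** *For every $\phi\in L^\infty(Q)$ and every admissible control,*

$$
\|\mathcal K_2\phi(T)-\mathcal M\phi\|_{L^\infty(\omega)}\le C\|\phi\|_\infty,\qquad \|z(T)-\mathcal K_2(F+u)(T)\|_{L^\infty(\omega)}\le C .\tag{4.3}
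$$

*Proof.* Let $L_0=-D\Delta$ on $\mathbb R^d$. For $\sigma\in\Sigma$, put $\mu=\varepsilon/\sigma$. The Gaussian kernel gives the bounds

$$\|(L_0+\mu)^{-1}\|\le C|\sigma|,\qquad \|(L_0+\mu)^{-1}\partial_i\|\le C|\sigma|^{1/2}$$

on $L^\infty(\mathbb R^d)$. For $\psi\in L^\infty(\Omega)$ and $v=\widehat K_1(\sigma)\psi$, we have

$$
(L_0+\mu)(\chi v)=\chi\psi-(1+\sigma)\chi v-2D\operatorname{div}(v\nabla\chi)+Dv\Delta\chi .
$$

Together with (2.9), this yields

$$\|\chi v-(L_0+\mu)^{-1}(\chi\psi)\|_\infty\le C|\sigma|^{3/2}\|\psi\|_\infty\qquad(\sigma\in\Sigma).$$

Multiply by $\varepsilon/\sigma$ and invert the Laplace transform as in Lemma 2.1. The operator $\mu(L_0+\mu)^{-1}$ has symbol $\varepsilon/(\sigma D|\xi|^2+\varepsilon)$, whose inverse transform is $s^{-1}\widehat\Psi(\xi/\rho_s)$. Hence

$$
\|\chi K_2(s)\psi-s^{-1}\Psi_s*(\chi\psi)\|_\infty\le Cs^{-3/2}\|\psi\|_\infty .
$$

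Integrate over $1<s<T$, and use (2.7) for $s<1$. This proves the first estimate.

By (2.6), (3.1) and Theorem 3.1, it remains to show that $\mathcal Mn(y)$ is bounded. Corollary 3.2 and (2.4) bound the $C^{1/4}$ norm of $\chi n(y(t))$ by $C(1+t^{-3/4})$. Since $\int\Psi=0$,

$$
\|\mathcal Mn(y)\|_\infty\le C\int_1^Ts^{-1/8}\big(1+(T-s)^{-3/4}\big)\frac{ds}s\le C .\qquad\square
$$

### 4.2. The lower bounds

**Theorem 4.2.** *For all data satisfying (2.1),*

$$
\sup_{u\in\mathcal U_{\rm ad}}\|z(T)\|_{L^\infty(\omega)}\ge\gamma_d\,\frac{u_b-u_a}2\,\log\Theta-C,\tag{4.4}
$$

$$
\sup_{u\in\mathcal U_{\rm ad}}\|z(T)\|\ge c\,(u_b-u_a)\sqrt{\log\Theta}-C .\tag{4.5}
$$

*If $F$ is independent of time, then*

$$
\bigg|\sup_{u\in\mathcal U_{\rm ad}}\|z(T)\|_{L^\infty(\omega)}-\gamma_d\,\frac{u_b-u_a}2\,\log\Theta\bigg|\le C .\tag{4.6}
$$

*Proof.* Put $u_c=(u_a+u_b)/2$ and $u_r=(u_b-u_a)/2$. If $|h|\le1$, the controls $u_\pm=u_c\pm u_rh$ are admissible. By Lemma 4.1, their recovery variables satisfy

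$$
\|z_+(T)-z_-(T)-2u_r\mathcal Mh\|_{L^\infty(\omega)}\le C .\tag{4.7}
$$

For (4.4), choose

$$h_*(x,t)=\operatorname{sign}\Psi_{T-t}(x_0-x).$$

The first moment of $|\Psi|$ is finite, so $\int\chi(x)|\Psi_s(x_0-x)|\,dx\ge\gamma_d-Cs^{-1/2}$. By (2.2),

$$
\mathcal Mh_*(x_0)\ge\gamma_d\log\Theta-C .\tag{4.8}
$$

Since $\mathcal Mh_*$ is continuous, (4.7) shows that one of $u_\pm$ attains the bound (4.4).

For (4.5), consider the integers $i\ge0$ with $4^{i+1}\le\Theta$. Let

$$I_i=[4^i,4^{i+1}),\qquad h_i(x,t)=\cos(2^ix_1)\,\mathbf 1_{I_i}(T-t).$$

Commuting $\chi$ with convolution by $\Psi_s$ produces an error $O(s^{-1/2})$. Thus, uniformly on $\omega$,

$$
\mathcal Mh_i=g_i\cos(2^ix_1)+O(2^{-i}),\qquad g_i=\int_{I_i}e^{-bs}\,\widehat\Psi(2^ie_1/\rho_s)\,\frac{ds}s .
$$

For $s\in I_i$ we have $bs\le1$, and $2^i/\rho_s$ lies between $\frac12\sqrt{D/\varepsilon}$ and $\sqrt{D/\varepsilon}$. Hence $g_i\ge c$, and $\|\mathcal Mh_i\|_{L^2(\omega)}\ge c$ for all but a bounded number of indices.

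By the parallelogram law, the signs in $h=\sum_i\pm h_i$ can be chosen so that

$$\|\mathcal Mh\|_{L^2(\omega)}^2\ge\sum_i\|\mathcal Mh_i\|_{L^2(\omega)}^2\ge c\log\Theta-C .$$

The time supports of the $h_i$ are disjoint, so $|h|\le1$. Now (4.7) gives (4.5).

Finally, suppose that $F$ is independent of time. The identity $\int_0^tK_2=I-K_3(t)$ and an integration by parts show that $\int_0^Te^{-bs}K_2(s)\,ds$ is bounded on $L^\infty$ uniformly in $b$ and $T$. Hence $\|\mathcal K_2(F+u_c)(T)\|_\infty\le C$. For every admissible $u$, we also have

$$|\mathcal M(u-u_c)|\le\gamma_du_r(\log\Theta+1).$$

Lemma 4.1 therefore gives the upper bound in (4.6). □

**Corollary 4.3.** *Let $b=0$, and let the data satisfy (2.1) on $\Omega\times(0,\infty)$. There is a control on $\Omega\times(0,\infty)$ with values in $[u_a,u_b]$ such that*

$$
\limsup_{t\to\infty}\frac{\|z(t)\|_{L^\infty(\omega)}}{\log t}\ge\gamma_d\,\frac{u_b-u_a}2 .
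$$

*If $F$ is independent of time, no such control gives a larger upper limit.*

*Proof.* Start with $u=u_c$ for $t<1$. Suppose that $u$ is defined up to time $T/2$, where $T=2^i$, and consider its two continuations $u_c\pm u_rh_*$ on $(T/2,T)$. The proof of (4.4) applies with the range of $s$ reduced to $(1,T/2)$. One of the continuations therefore gives

$$\|z(T)\|_{L^\infty(\omega)}\ge\gamma_du_r\log T-C .$$

Choose it and proceed inductively. The last assertion follows from (4.6). □

In particular, when $b=0$, controls of arbitrarily small amplitude can drive the recovery variable to infinity while the excitation stays bounded.

## 5. Adjoint bounds and strong convexity

In this section and the next we assume, in addition to (2.1), that

$$
D\lambda_\Omega>\kappa,\qquad \|Ay_0\|\le R .\tag{5.1}
$$

The adjoint $(p,q)$ of an admissible control solves

$$
-p_t+Lp+f'(y)p-\varepsilon q=y-y_d,\qquad -q_t+bq+p=z-z_d,\qquad p(T)=q(T)=0 .\tag{5.2}
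$$

For a bounded direction $h$, [15, Proposition 3.3] gives $j'(u)h=(\alpha u+p,h)_{L^2(Q)}$ and

$$
j''(u)[h,h]=\alpha\|h\|_Q^2+\|\xi\|_Q^2+\|\zeta\|_Q^2-\int_Qf''(y)\,p\,\xi^2 .\tag{5.3}
$$

The derivation there is unchanged for $b=0$. The pair $(\xi,\zeta)$ solves

$$
\xi_t+L\xi+g\xi+\zeta=h,\qquad \zeta_t+b\zeta-\varepsilon\xi=r,\tag{5.4}
$$

with $g=f'(y)$, $r=0$ and zero initial data. Notice that (5.4) is (2.5) with $G=h+(1+b-g)\xi$.

### 5.1. Linear stability

**Lemma 5.1.** *Let $-\kappa\le g\le g_*$, and let $(\xi,\zeta)$ solve (5.4). Put $e_0=\|\xi(0)\|+\|\zeta(0)\|$. With constants that may also depend on $g_*$,*

$$
\begin{aligned}
\|\xi\|_Q&\le C\big(e_0+\|h\|_{L^2(V^*)}+\|r\|_Q\big),\\
\|\zeta\|_Q&\le C\big(\Theta^{1/2}(e_0+\|h\|_{L^2(V^*)})+\Theta\|r\|_Q\big).
\end{aligned}\tag{5.5}
$$

*If $e_0=0$ and $r=0$, then also*

$$
\sup_t\|\xi(t)\|\le C\sup_t\|h(t)\|_{V^*}.\tag{5.6}
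$$

*Proof.* By (5.1), $(Lv,v)+(gv,v)\ge c\|v\|_V^2$. If $e_0=0$ and $r=0$, testing with $\xi$ and $\zeta/\varepsilon$ therefore gives $\|\xi\|_{L^2(V)}\le C\|h\|_{L^2(V^*)}$.

By (2.8), $\int_0^Te^{-bs}|k(s,\lambda)|\,ds\le C\min\{1,\Theta/\lambda\}$. Young's inequality on each eigenspace, together with (2.7), yields

$$
\|\mathcal K_2r\|_Q\le C\|r\|_Q,\qquad \|\mathcal K_2G\|_Q\le C\Theta^{1/2}\|G\|_{L^2(V^*)},\qquad \|\mathcal K_3r\|_Q\le C\Theta\|r\|_Q .
$$

Similarly, the contributions of the initial data in (2.6) satisfy $\|\xi^0\|_Q\le Ce_0$ and $\|\zeta^0\|_Q\le C\Theta^{1/2}e_0$.

Put $\xi_1=\xi^0-\varepsilon^{-1}\mathcal K_2r$. Then $\xi-\xi_1$ is the first component of the solution of (5.4) with zero initial data, $r=0$ and source $h+(1+b-g)\xi_1$. The energy estimate gives the first line of (5.5). The second line then follows from (2.6).

For (5.6), put $N=\sup_t\|\xi(t)\|$ and $\mathsf h=\sup_t\|h(t)\|_{V^*}$. Let $\Pi$ be the spectral projection of $A$ onto $[1,\Lambda]$, where $\Lambda\ge2$ will be fixed below. Since $\xi=\mathcal K_1h+\mathcal K_1[(1+b-g)\xi]$, estimates (2.7), (2.10) and (2.11) give

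$$\|(I-\Pi)\xi(t)\|\le C\varrho,\qquad \varrho=\mathsf h+N\Lambda^{-1}\log\Lambda .$$

The projections $\bar\xi=\Pi\xi$ and $\bar\zeta=\Pi\zeta$ solve

$$\bar\xi_t+L\bar\xi+\Pi(g\bar\xi)+\bar\zeta=\Pi\big(h-g(I-\Pi)\xi\big),\qquad \bar\zeta_t+b\bar\zeta=\varepsilon\bar\xi .$$

The source has $V^*$ norm at most $C\varrho$. For $E=\frac12\|\bar\xi\|^2+\frac1{2\varepsilon}\|\bar\zeta\|^2$ and $\Gamma=(\bar\xi,A^{-1}\bar\zeta)$, Young's inequality gives

$$
E'+c\|\bar\xi\|_V^2\le C\varrho^2,\qquad \Gamma'+\tfrac12\|\bar\zeta\|_{V^*}^2\le C\big(\|\bar\xi\|_V^2+\varrho^2\big),
$$

with constants independent of $\Lambda$. For a small fixed $\delta>0$, the functional $\widetilde E=E+\delta\Gamma$ is comparable with $E$. Since $\|\bar\zeta\|_{V^*}^2\ge\Lambda^{-1}\|\bar\zeta\|^2$, it satisfies

$$\widetilde E'+c\Lambda^{-1}\widetilde E\le C\varrho^2,\qquad \widetilde E(0)=0 .$$

Hence $N\le C\Lambda^{1/2}\varrho=C\Lambda^{1/2}\mathsf h+CN\Lambda^{-1/2}\log\Lambda$. Fix $\Lambda$ so large that the last term is at most $N/2$. □

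### 5.2. A uniform convexity threshold

**Theorem 5.2.** *Assume (2.1) and (5.1). The adjoint of every admissible control satisfies*

$$
\|p\|_\infty\le C(1+\log\Theta),\qquad \sup_t\|p(t)\|_{V^*}\le C .\tag{5.7}
$$

*There is $\alpha_0$, depending only on $\Omega,D,\varepsilon,a,R$, such that*

$$
j''(u)[h,h]\ge(\alpha-\alpha_0)\|h\|_Q^2\qquad\big(u\in\mathcal U_{\rm ad},\ h\in L^\infty(Q)\big).\tag{5.8}
$$

*For $\alpha>\alpha_0$, the optimality system has exactly one solution, and its control is the global minimizer.*

*Proof.* Let a tilde denote the time reversal $t\mapsto T-t$. The pair $(\tilde p,-\varepsilon\tilde q)$ solves (5.4) with zero initial data, $g=f'(\tilde y)$, source $\tilde y-\tilde y_d$, and $r=-\varepsilon(\tilde z-\tilde z_d)$. By (2.6),

$$
\tilde p=p_1+p_2,\qquad p_1=\mathcal K_2(\tilde z-\tilde z_d),\qquad p_2=\mathcal K_1\big[\tilde y-\tilde y_d+(1+b-g)\tilde p\big].\tag{5.9}
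$$

Corollary 3.2 and (2.10) give

$$\|p_1(t)\|_{V^*}\le\int_0^t\|A^{-1/4}K_2(s)\|\,\|A^{-1/4}(\tilde z-\tilde z_d)(t-s)\|\,ds\le C .$$

The function $p_2$ is the first component of the solution of (5.4) with zero initial data, $r=0$ and source

$$\tilde y-\tilde y_d+(1+b-g)p_1 .$$

By Corollary 3.2 and (2.4), $g(t)$ is uniformly bounded in $W^{1,8/3}(\Omega)$. This source is therefore uniformly bounded in $V^*$, and (5.6) gives $\sup_t\|p_2(t)\|\le C$. The second estimate in (5.7) follows.

For the first estimate, write $z-z_d=(z^0-z_d)+\mathcal K_2G$, with $G$ from (3.1). The bounded part $z^0-z_d$ contributes at most $C(1+\log\Theta)$ to $\|p_1\|_\infty$. The contribution of $\mathcal K_2G$ is a double integral with kernel $e^{-b(s+s')}K_2(s)K_2(s')$. For $s\ge s'$, (2.7) gives, on $L^\infty$,

$$\|K_2(s)K_2(s')\|\le\|A^{-1}K_2(s)\|\,\|AK_2(s')\|\le C(1+s)^{-2}.$$

The two factors commute, so this contribution is at most $C\int_0^Te^{-bs}s(1+s)^{-2}\,ds$. Thus $\|p_1\|_\infty\le C(1+\log\Theta)$. By (2.4), (2.10) and (5.9),

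$$\|p_2\|_\infty\le C\sup_t\|A^{3/4}p_2(t)\|\le C\Big(1+\sup_t\|\tilde p(t)\|\Big)\le C(1+\log\Theta).$$

Now let $\xi$ be the linearized state in (5.3). By (5.5), $\|\xi\|_Q\le C\|h\|_Q$. Since $\xi=\mathcal K_1[h+(1+b-f'(y))\xi]$, estimate (2.10) and Young's inequality improve this to $\|A^{3/4}\xi\|_Q\le C\|h\|_Q$. The multiplier property of $W^{1,8/3}(\Omega)$, used twice, gives

$$
\Big|\int_Qf''(y)p\,\xi^2\Big|\le\int_0^T\|p\|_{V^*}\,\|f''(y)\xi^2\|_V\,dt\le C\|A^{3/4}\xi\|_Q^2\le\alpha_0\|h\|_Q^2 .
$$

This proves (5.8). For $\alpha>\alpha_0$, the continuous functional $j$ is then strongly convex on $\mathcal U_{\rm ad}$, and the last assertion follows. □

**Proposition 5.3.** *Let $D\lambda_\Omega>\kappa$ and $\alpha>\alpha_0$. For every $b$, $T$ and control box allowed by (2.1), there are data satisfying (2.1) and (5.1) whose optimal adjoint obeys*

$$\|\bar p\|_\infty\ge c\log\Theta-C .$$

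*Proof.* Take $y_0=z_0=y_d=0$ and $z_d=-\tilde h_*$, with $h_*$ from Theorem 4.2 for a fixed ball $\omega$. Let $p$ solve (5.2) with $y=z=0$. Let $\bar u$ be the pointwise projection of $-p/\alpha$ onto $[u_a,u_b]$, and put $F=-\bar u$.

The state of $\bar u$ is zero, and its adjoint is $p$. Hence $\bar u$ solves the optimality system and is the minimizer by Theorem 5.2. Formula (5.9) becomes

$$\tilde p=\mathcal K_2h_*+(1+b-a)\mathcal K_1\tilde p ,$$

so $\|\mathcal K_2h_*\|_\infty\le C\|p\|_\infty$. Apply (4.3) and (4.8). □

**Remark 5.4.** The convexity condition in [15, (3.8)] has the form $\alpha>M_2B_pC_0^2$. Here $M_2$ bounds $|f''(y)|$, $B_p$ bounds $\|p\|_\infty$, and $C_0$ bounds the map $h\mapsto\xi$ in $L^2(Q)$. In the preceding example, any valid $M_2$ and $C_0$ are bounded below, so the product is at least $c\log\Theta-C$. No sharpening of these three constants can therefore give a uniform threshold. Theorem 5.2 obtains one by measuring the adjoint in $V^*$.

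## 6. Control reliability with optimal weights

As in [15, Section 5], a conforming reconstruction consists of $U\in\mathcal U_{\rm ad}$ and bounded pairs $(Y,Z)$, $(P,Q_h)$ in the weak-solution spaces of Section 2. We assume $P(T)=Q_h(T)=0$, which holds for the fully discrete scheme of that paper. The residuals are

$$
\begin{aligned}
R_y&=F+U-Y_t-LY-f(Y)-Z,& R_z&=\varepsilon Y-Z_t-bZ,\\
R_p&=Y-y_d+P_t-LP-f'(Y)P+\varepsilon Q_h,& R_q&=Z-z_d+(Q_h)_t-bQ_h-P .
\end{aligned}
$$

Let $r_y,r_p$ be the norms of $R_y,R_p$ in $L^2(0,T;V^*)$, and let $r_z,r_q$ be the norms of $R_z,R_q$ in $L^2(Q)$. Put

$$e_0=\|y_0-Y(0)\|+\|z_0-Z(0)\| .$$

Finally, let $\eta_u$ be the $L^2(Q)$ norm of the normal-cone residual of [15, Section 7.1]. This residual equals $\alpha U+P$ where $u_a<U<u_b$, $\min\{\alpha U+P,0\}$ where $U=u_a$, and $\max\{\alpha U+P,0\}$ where $U=u_b$.

**Theorem 6.1.** *Assume (2.1), (5.1) and $\alpha>\alpha_0$, and let $\bar u$ be the optimal control. Every conforming reconstruction with $\|Y\|_\infty\le M_Y$ satisfies*

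$$
(\alpha-\alpha_0)\|\bar u-U\|_Q\le\eta_u+C\big(\Theta^{1/2}(r_y+e_0)+\Theta\,r_z+r_p+r_q\big),\tag{6.1}
$$

*where $C$ depends only on $\Omega,D,\varepsilon,a,R$ and $M_Y$.*

*Proof.* Let $y_U,z_U,p_U,q_U$ be the exact states and adjoints of $U$. The first step is that of [15, Theorem 7.3]. The signs of the normal-cone residual give $(\alpha U+P,U-\bar u)_{L^2(Q)}\le\eta_u\|U-\bar u\|_Q$. By (5.8) and the optimality of $\bar u$,

$$(\alpha-\alpha_0)\|U-\bar u\|_Q^2\le j'(U)(U-\bar u)\le\big(\eta_u+\|p_U-P\|_Q\big)\|U-\bar u\|_Q .$$

The errors $e_y=y_U-Y$ and $e_z=z_U-Z$ solve (5.4) with $h=R_y$, $r=R_z$ and $g=\int_0^1f'(Y+\theta e_y)\,d\theta$. This coefficient is bounded by Theorem 3.1. Hence (5.5) gives

$$\|e_y\|_Q\le C(e_0+r_y+r_z),\qquad \|e_z\|_Q\le C\big(\Theta^{1/2}(e_0+r_y)+\Theta r_z\big).$$

After time reversal, the pair $\big(p_U-P,\,-\varepsilon(q_U-Q_h)\big)$ solves (5.4) with zero initial data and

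$$g=f'(Y),\qquad h=R_p+e_y-\big(f'(y_U)-f'(Y)\big)p_U,\qquad r=-\varepsilon(R_q+e_z).$$

By (5.5) and (5.7),

$$\|p_U-P\|_Q\le C\big(r_p+r_q+(1+\log\Theta)\|e_y\|_Q+\|e_z\|_Q\big).$$

Since $1+\log\Theta\le2\Theta^{1/2}$, estimate (6.1) follows. □

The next result shows that neither state weight can be lowered, however large the weights on the other terms are chosen.

**Proposition 6.2.** *Let $F,y_0,z_0,y_d,z_d$ vanish, and let $u_a<0<u_b$, so that $\bar u=0$. Suppose that $\Theta\ge2/\varepsilon$. There are two families of conforming reconstructions, indexed by small $\delta>0$, with $\eta_u=e_0=0$, $\|Y\|_\infty\le1$ and $\|U\|_Q$ a positive multiple of $\delta$, such that, as $\delta\to0$,*

1. *in the first family, $\|U\|_Q\ge c\,\Theta^{1/2}r_y$ and $r_z+r_p+r_q=O(\delta^2)$;*
2. *in the second family, $\|U\|_Q\ge c\,\Theta\,r_z$ and $r_y+r_p+r_q=O(\delta^2)$.*

*The constant $c$ may depend on $\alpha$, but not on $b$ or $T$.*

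*Proof.* By Weyl's law, $L+a$ has an eigenvalue $\lambda\in[\Theta,C\Theta]$. Let $\varphi$ be a corresponding eigenfunction with $\|\varphi\|=1$; it is bounded. Fix $0\ne\psi_0\in C_c^\infty(0,1)$, and put $\psi(t)=\psi_0(t/\Theta)$.

Each reconstruction below is $\delta\varphi(x)$ times a function of time, which we denote by the same letter. Norms of these functions are taken in $L^2(0,T)$. Write $\partial=d/dt$ and

$$\mathcal P_\pm=(b\pm\partial)(\lambda\pm\partial)+\varepsilon .$$

Given $Y,Z,P$, define $U=-P/\alpha$ and $\varepsilon Q_h=(\lambda-\partial)P-Y$. Recall that $f'(0)=a$. The nonlinear terms contribute $O(\delta^2)$ to $R_y$ and $R_p$. Apart from these terms, $R_p=0$ and

$$
R_y=-P/\alpha-(\lambda+\partial)Y-Z,\qquad R_z=\varepsilon Y-(b+\partial)Z,\qquad \varepsilon R_q=\varepsilon Z+(b-\partial)Y-\mathcal P_-P .
$$

When these operators act on $\psi$, each factor $b$ or $\partial$ contributes $O(\Theta^{-1})$, and each factor $\lambda$ contributes $O(\Theta)$. In particular, each factor $\mathcal P_\pm$ contributes $O(1)$.

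For the first family, take

$$Y=(b+\partial)\mathcal P_-\psi,\qquad Z=\varepsilon\mathcal P_-\psi,\qquad P=(\varepsilon^2+b^2-\partial^2)\psi .$$

Then $R_z=R_q=0$, and $R_y=-P/\alpha-\mathcal P_+\mathcal P_-\psi$ has norm at most $C\|\psi\|$. Pairing $P$ with $\psi$ gives $\|P\|\ge\varepsilon^2\|\psi\|$. Since $\|\varphi\|_{V^*}\le C\Theta^{-1/2}$, the first assertion follows.

For the second family, take

$$Y=(\mathcal P_-+\varepsilon/\alpha)\psi,\qquad P=\big(b-\partial-\varepsilon(\lambda+\partial)\big)\psi,\qquad Z=-P/\alpha-(\lambda+\partial)Y .$$

Then $R_y=R_q=0$ and $\|R_z\|\le C\|\psi\|$. Pairing $P$ with $\psi$ gives

$$\|P\|\ge(\varepsilon\lambda-b)\|\psi\|\ge\tfrac12\varepsilon\Theta\|\psi\| ,$$

which proves the second assertion.

In both families, all functions vanish near $t=0$ and $t=T$. For small $\delta$, we have $\|Y\|_\infty\le1$ and $u_a<U<u_b$. Thus $e_0=\eta_u=0$. □

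**Remark 6.3.** The estimate of [15, Theorem 7.3] carries the factors $b^{-1/2}$ on $r_y$ and $r_q$, and $b^{-1}$ on $r_z$, in addition to exponentials in $T$ and amplitude factors. Under (5.1), Theorem 6.1 removes the exponentials and the factor on $r_q$. Proposition 6.2 shows that the other two powers of $b$ must remain in any estimate that is uniform in $T$. The examples are general conforming reconstructions, and are not claimed to solve a finite-element scheme.

## 7. Conclusion

The invariant rectangle, with sides of order $b^{-1/2}$ and $b^{-3/2}$, can be replaced by bounds of order $1$ and $\log\Theta$. The logarithm cannot be removed for any bounded data or any control box. For a time-independent source, its interior coefficient is independent of $D$, $\varepsilon$ and $a$.

Under (5.1), the same logarithm appears in the supremum norm of the adjoint, but not in the convexity threshold. The control estimate then has the optimal weights $\Theta^{1/2}$ and $\Theta$ on the state residuals. We have not treated adjoint growth when $D\lambda_\Omega\le\kappa$, the leading constant in (4.6) up to the boundary, or uniformity in $D$ and $\varepsilon$.
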